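# The Signal-to-Noise Threshold for Inference in Low-Rank Tensor Models with Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for a linear functional of an order-three tensor of low Tucker rank, observed in independent sub-Gaussian noise with unknown, unequal variances. For i.i.d. noise, Xu, Chen and Han (2025) attain the tangent-space benchmark length at signal-to-noise ratio (SNR) of order $p\sqrt r$ for general loadings and about $p^{3/4}$ for low-rank loadings. They suggest that their results extend to heteroskedastic noise. We determine how far such an extension can go.

Let $\mu$ bound the row norms of the factor matrices. For fixed known ranks and aligned loadings, we attain the benchmark up to a constant once the SNR exceeds a constant multiple of
$$\lambda^*=\min\Big\{p,\ \frac{\sqrt p}{1-\mu^2}\Big\}.$$
For rank $(3,2,2)$ and $\mu\ge\sqrt3/2$, no procedure does so when the SNR diverges but is $o(\lambda^*)$. Without a coherence bound, SNR of order $p\sqrt r$ is necessary for ranks $r=o(\sqrt p)$. The $p^{3/4}$ guarantee for low-rank loadings already fails when one fiber has a slightly different variance. The results are information-theoretic: our procedures use exact least-squares fits and known bounds on the noise and signal levels.

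## 1 Introduction

Multiway data are often modelled as a low-rank tensor in noise, $\mathcal Y=\mathcal T+\mathcal Z$, with a linear functional $\langle\mathcal T,\mathcal A\rangle$ as the target of inference. For i.i.d. noise of unit variance, Xu et al. (2025) identify the benchmark for the length of a confidence interval. It is $s_{\mathcal A}$, the norm of the projection of the loading $\mathcal A$ onto the tangent space at $\mathcal T$.

For well-conditioned signals and aligned loadings, they attain this benchmark in two regimes. SNR $\lambda\gtrsim p\sqrt r$ suffices for loadings of any rank, with no incoherence assumption. SNR $\lambda\gtrsim p^{3/4}\sqrt r\log p$ suffices for low-rank loadings under an incoherence condition on the pair $(\mathcal T,\mathcal A)$. They leave open whether the estimation threshold $\sqrt p$ is enough. Their Discussion also suggests an extension to all variance profiles that are bounded above and below.

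Two elementary tasks show what is at stake in that extension.

*Task 1: Comparing two entries.* To decide whether $\mathcal T_{111}>\mathcal T_{121}$, one pools information along the two fibers through these entries. But a fiber with more signal and less noise can look exactly like one with less signal and more noise.

*Task 2: Averaging a group of entries.* Neighbouring fibers can resolve this ambiguity. If they carry only a small share of the signal, they may not resolve it accurately enough even for the average of a $2\times2$ block.

This leads to our question:

- **When the noise variances are unknown, which combinations of SNR and coherence allow intervals of length $O(s_{\mathcal A})$?**

### 1.1 Main results

Table 1 gives the answer.

| Coherence bound | SNR threshold | Sufficiency | Necessity |
|---|---|---|---|
| $1-\mu^2\asymp1$ | $\sqrt p$ | any fixed rank | rank $(3,2,2)$, $\mu\ge\sqrt3/2$ |
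| $p^{-1/2}\le1-\mu^2\ll1$ | $\sqrt p/(1-\mu^2)$ | any fixed rank | rank $(3,2,2)$ |
| $1-\mu^2\le p^{-1/2}$ | $p$ | any fixed rank | rank $(3,2,2)$ |
| none | $p\sqrt r$ | fixed $r$ | rank $(r,r,r)$, $r=o(\sqrt p)$ |

*Table 1. Thresholds for intervals of length $O(s_{\mathcal A})$ for aligned loadings. Necessity is proved for $\lambda\to\infty$.*

**Limits without a coherence bound.** The requirement $p\sqrt r$ cannot be lowered, including its dependence on the rank. For fixed rank and $p^{2/3}\le\lambda\le p$, the optimal length exceeds the benchmark by a factor of exact order $p/\lambda$. The low-rank result of Xu et al. has no extension to unknown variances: we give rank-one signals and loadings that satisfy their incoherence and alignment conditions, for which no estimator has error $O_P(s_{\mathcal A})$ when $p^{3/4}\le\lambda=o(p)$.

**Inference at the estimation threshold.** Any fixed bound $\mu<1$ lowers the requirement from $p$ to $\sqrt p$. For fixed ranks, this holds for aligned loadings of any rank, for any condition number, and with no logarithmic loss. Since i.i.d. noise is a special case, it answers the question of Xu et al. at the level of rates for such signals.

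**Methodological ideas.** Sample splitting removes the dependence between pilot subspaces and noise everywhere except on a bounded number of heavy fibers, which cannot be split. We estimate the noise energy of each such fiber by multiplying two residuals formed along different modes. These residuals share no other fiber. The error of their product is quadratic in the current estimation error, so iterating the correction removes the bias to all orders.

### 1.2 Related work

Zhang and Xia (2018) established the SNR $\sqrt p$ as the statistical limit for estimating the factors, and Xia et al. (2022) developed inference under Gaussian noise. Agterberg and Zhang (2024) treat unknown heteroskedastic noise. Their main results give polynomial-time, asymptotically exact intervals for entries at SNR $p^{3/4}$ up to logarithms, assuming $\mu\lesssim\sqrt{r/p}$. We require much less incoherence and signal, but give up their computational guarantee and exact constant.

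For tensor completion under incoherence, Ma and Xia (2024) reach the statistical threshold given an independent initializer, and Li et al. (2026) study semiparametric efficiency. Our lower bounds show that in tensor PCA the lack of an independent initializer can be an obstacle for every method (Remark 2).

The two-fiber ambiguity is the classical non-identifiability of the Gaussian errors-in-variables model (Reiersøl, 1950; Anderson and Rubin, 1956). For matrices, leverage $1/2$ is the boundary for separating low-rank and diagonal parts (Saunderson et al., 2012). Zhang et al. (2022) give a lower bound for subspace estimation under unrestricted diagonal perturbations. Our contribution is the effect of bounded variance uncertainty on tensor inference, and its sharp dependence on $1-\mu^2$.

We borrow several techniques. Assembling a tensor from a core and three regressions follows Zhang (2019) and Zhang et al. (2020). Split-sample regressions for low-rank inference appear in Chernozhukov et al. (2023). Our residual products are in the spirit of Kline et al. (2020), and the two-prior argument for interval length follows Cai and Guo (2017).

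### 1.3 Organization

Section 2 fixes notation. Section 3 presents the procedures and their guarantees, Section 4 the lower bounds, and Section 5 the remaining questions. All proofs are in the Supplementary Material.

## 2 Notation

Tensors lie in $\mathbb R^{p_1\times p_2\times p_3}$, $p=\max_jp_j$, and mode indices are taken modulo 3. The mode-$j$ unfolding of $\mathcal T$ is $T_j$. We write $\circ$ for the outer product, $\otimes$ for the Kronecker product, and $V_{-j}=V_{j+2}\otimes V_{j+1}$. Set
$$[\![\mathcal G;L_1,L_2,L_3]\!]=\mathcal G\times_1L_1\times_2L_2\times_3L_3,\qquad \mathcal T(V_1,V_2,V_3)=[\![\mathcal T;V_1^\top,V_2^\top,V_3^\top]\!].$$
The mode-$j$ unfolding of the latter is $V_j^\top T_jV_{-j}$. The pseudoinverse of $M$ is $M^+$, and $\Pi_I$ is the projection onto the coordinates in $I$.

The matrices $U_j$ and $W_j$ are orthonormal bases of the column and row spaces of $T_j$. The norm of the tangent projection of $\mathcal A$ is given by
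$$s_{\mathcal A}^2=\|\mathcal A(U_1,U_2,U_3)\|_F^2+\sum_j\|(I-U_jU_j^\top)A_jW_j\|_F^2 .$$
Since the columns of $W_j$ lie in the span of $U_{-j}$,
$$s_{\mathcal A}\asymp\|\mathcal A(U_1,U_2,U_3)\|_F+\sum_j\|A_jW_j\|_F. \tag{1}$$

## 3 Inference with Unknown Noise Variances

### 3.1 Problem Setting

We observe $\mathcal Y=\mathcal T+\mathcal Z$ and fix a level $\alpha\in(0,1/10]$.

**Assumption 1 (Noise).** The entries of $\mathcal Z$ are independent and satisfy $\mathbb E\exp(x\mathcal Z_{ijk})\le\exp(x^2/2)$ for all real $x$. Their distributions are otherwise unknown.

**Assumption 2 (Signal).** The signal belongs to the class $\Theta(\lambda,\mu)$ of tensors with Tucker rank $(r_1,r_2,r_3)$ such that
$$\min_j\sigma_{r_j}(T_j)\ge\lambda,\qquad \max_{j,i}\|U_j^\top e_i\|\le\mu .$$
The ranks and $\lambda$ are known, and $r=\max_jr_j$. Taking $\mu=1$ imposes no coherence bound.

Let $R$ be the largest Tucker rank of $\mathcal A$. For $\beta\ge1$ define
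$$t_{\mathcal A}(\beta)=\frac{\beta\sqrt R}{\lambda}\sum_j\|U_j^\top A_j\|_F+\frac{\beta^2R}{\lambda^2}\|\mathcal A\|_F .$$
We call $\mathcal A$ *aligned at level $\beta$* if $t_{\mathcal A}(\beta)\lesssim s_{\mathcal A}$, and simply *aligned* if this holds with $\beta=1$. For fixed $r$, the choices $(R,\lambda)\asymp(1,p^{3/4})$ and $(R,\lambda)\asymp(p,p)$ recover the alignment conditions in Corollaries 4.1 and 4.2 of Xu et al., apart from an additional term in the first of these.

### 3.2 Estimator I: No Coherence Bound

The *fit* on a box $S=S_1\times S_2\times S_3$ is a least-squares approximation of $\mathcal Y_S$ by a tensor of Tucker rank at most $(r_1,r_2,r_3)$. Its *factors* are $p_j\times r_j$ matrices with orthonormal columns, supported on $S_j$, whose spans contain the fibers of the fit.

Let $F_j$ be the factors of the fit on the whole array. Put
$$\widehat{\mathcal C}=\mathcal Y(F_1,F_2,F_3),\qquad \widehat L_j=Y_jF_{-j}\widehat C_j^+,\qquad \widehat{\mathcal T}=[\![\widehat{\mathcal C};\widehat L_1,\widehat L_2,\widehat L_3]\!].$$

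### 3.3 Estimator II: Correcting the Heavy Fibers

Set $\epsilon=\alpha/(100r)$ and $\gamma=\epsilon/5$.

**Step 1: Partition.** The *heavy* indices are $H_j=\{i:\|F_j^\top e_i\|\ge2\gamma\}$. Independently of the data and of each other, give all indices labels $1,2,0$ with probabilities $\epsilon,\epsilon,1-2\epsilon$. The indices outside $H_j$ with these labels form $Q_j^1,Q_j^2,P_j$, respectively.

**Step 2: Pilots.** For $t=1,2$, let $F_j^t$ be the factors of the fit on $\prod_j(H_j\cup Q_j^t)$. Define
$$\Omega_j^t=F^t_{-j}\big(F_j^{t\top}Y_jF^t_{-j}\big)^+,\qquad V_j^t=\Pi_{H_j\cup P_j}Y_j\Omega_j^t .$$

**Step 3: Correction.** Let $\Psi_j$ collect the vectors $e_i$, $i\in H_j$, and the columns of $\Pi_{P_j}V_j^1$ and $\Pi_{P_j}V_j^2$. Each of the latter columns equals $\Pi_{P_j}Y_j\omega$ for a column $\omega$ of $\Omega_j^1$ or $\Omega_j^2$.

A *heavy fiber* of mode $j$ is a column index $f\in H_{j+1}\times H_{j+2}$ of $Y_j$. Its unknown noise energy is
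$$D_{j,f}=\|\Pi_{P_j}Z_je_f\|^2 .$$
Given a guess $D'$ of these energies, form $\mathcal Y(\Psi_1,\Psi_2,\Psi_3)$. Subtract $\omega_fD'_{j,f}$ from each entry indexed by $\Pi_{P_j}Y_j\omega$ in mode $j$ and by $f$ in the other two modes.

Suppose each $N_j$ is a heavy coordinate vector, a pilot $V_j^t$, or a pilot with one heavy row set to zero. Then its columns are explicit linear combinations of those of $\Psi_j$. Multilinearity therefore gives a *$D'$-corrected estimate* of $\mathcal T(N_1,N_2,N_3)$.

**Step 4: Estimating the energies.** For a mode $l$ and $i\in H_l$, let $\overline V$ be $V_l^1$ with row $i$ set to zero. Let $B$ and $M$ be the $D'$-corrected estimates of $e_i^\top T_lV^1_{-l}$ and $\overline V^\top T_lV^1_{-l}$. The vector
$$y_{l,i}=e_i-\overline V(BM^+)^\top$$
has $i$-th coordinate one and is designed to be nearly orthogonal to $U_l$. For a heavy fiber $f=(i,i')$, define
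$$\Phi(D')_{j,f}=\big\langle\Pi_{P_j}Y_j(e_{i'}\otimes y_{j+1,i}),\ \Pi_{P_j}Y_j(y_{j+2,i'}\otimes e_i)\big\rangle .$$
Starting from zero, apply $\Phi$ a total of $\lceil\log_2p\rceil$ times, and call the result $\widehat D$.

**Step 5: Assembly.** All corrections now use $\widehat D$. Let $\widehat{\mathcal C}$ be the corrected estimate of $\mathcal T(V_1^1,V_2^1,V_3^1)$, and let $M_j^t$ be that of $V_j^{1\top}T_jV^t_{-j}$.

Row $i$ of $\widehat L_j$ is $B(M_j^t)^+$, where $t=2$ if $i\in Q_j^1$ and $t=1$ otherwise. Here $B=e_i^\top Y_jV^t_{-j}$ if $i\notin H_j$, and $B$ is the corrected estimate of $e_i^\top T_jV^1_{-j}$ if $i\in H_j$. Finally, put $\widehat{\mathcal T}=[\![\widehat{\mathcal C};\widehat L_1,\widehat L_2,\widehat L_3]\!]$.

### 3.4 Data-driven Confidence Intervals

For either estimator, define
$$\widehat s=\|\mathcal A(\widehat L_1,\widehat L_2,\widehat L_3)\|_F+\sum_j\|A_j\widehat L_{-j}\widehat C_j^+\widehat C_j\|_F+\frac{\beta\sqrt R}{\lambda}\sum_j\|\widehat L_j^\top A_j\|_F+\frac{\beta^2R}{\lambda^2}\|\mathcal A\|_F . \tag{2}$$

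**Theorem 3.1.** There are constants $C_0,C$, depending only on $r$ and $\alpha$, with the following property. Suppose Assumptions 1 and 2 hold, and either

1. $\lambda\ge C_0\sqrt p$, and Estimator I is used with $\beta=1+p/\lambda$; or
2. $C_0\sqrt p/(1-\mu^2)\le\lambda\le p$, and Estimator II is used with $\beta=1$.

Then, for each loading $\mathcal A$, with probability at least $1-\alpha$,
$$|\langle\widehat{\mathcal T}-\mathcal T,\mathcal A\rangle|\le C\beta\,\widehat s\qquad\text{and}\qquad \widehat s\le C\{s_{\mathcal A}+t_{\mathcal A}(\beta)\}.$$

Using Estimator I when $\lambda\ge p$ and Estimator II otherwise gives the following.

**Corollary 3.1.** If $\lambda\ge C_0\lambda^*$, the interval $\langle\widehat{\mathcal T},\mathcal A\rangle\pm C\beta\widehat s$ has coverage at least $1-\alpha$ throughout $\Theta(\lambda,\mu)$. At every signal for which $\mathcal A$ is aligned, its length is $O(s_{\mathcal A})$ with probability at least $1-\alpha$.

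## 4 Minimax Lower Bounds

In this section $p_1=p_2=p_3=p$, and $c,C$ are absolute constants. A family of pairs (signal, noise law) is *$\beta$-hard* for $\mathcal A$ if both of the following hold:

- Every interval with coverage at least $0.9$ on the family has length at least $\beta s_{\mathcal A}$ with probability at least $1/2$ at some member.
- Every estimator of $\langle\mathcal T,\mathcal A\rangle$ has error at least $\beta s_{\mathcal A}$ with probability at least $2/5$ at some member.

**Theorem 4.1 (No coherence bound).** Let $p\ge Cr$, $0<\delta\le1/2$ and $\lambda^{-1/2}\le m\le\nu\le1$. There is a loading of Tucker rank $(r,r,r)$ and a family that is $\beta$-hard for it, with
$$\beta=c\min\{\delta p\sqrt r/\lambda,\ 1/m\}.$$
Every signal in the family has Tucker rank $(r,r,r)$ and nonzero unfolding singular values in $[\lambda,5\lambda]$. It satisfies
$$s_{\mathcal A}\asymp\sqrt r\,m\nu,\qquad \|U_j^\top A_j\|_F\le\sqrt r\,\nu,\qquad \|\mathcal A\|_F=\sqrt r .$$
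The noise is Gaussian with independent entries. Its variances equal one except on $r$ fibers, where they lie in $[1-\delta,1]$.

For $r=\nu=1$, the functional is $(\mathcal T_{111}-\mathcal T_{121})/\sqrt2$, as in Task 1.

**Corollary 4.1.** Fix $\delta$ and let $p\to\infty$.

1. Suppose $p^{3/4}\le\lambda=o(p)$. There are rank-one signals and loadings satisfying the incoherence and alignment conditions in Corollary 4.1 of Xu et al., for which no estimator has error $O_P(s_{\mathcal A})$ uniformly over the family.
2. Suppose $r=o(\sqrt p)$, $\lambda\to\infty$ and $\lambda=o(p\sqrt r)$. The same impossibility holds for rank-$(r,r,r)$ signals and loadings satisfying the alignment condition in their Corollary 4.2.
3. For fixed $r$ and $p^{2/3}\le\lambda\le p$, the factor $\beta\asymp p/\lambda$ in Theorem 3.1(1) is optimal over loadings aligned at level $\beta$.

**Theorem 4.2 (Bounded coherence).** Let $p\ge C$, $\lambda\ge4$ and $\rho=\sqrt{1-\mu^2}\le1/2$. Let $\mathcal A$ correspond to the functional $\frac12\sum_{j,k\le2}\mathcal T_{1jk}$. There is a family of rank-$(3,2,2)$ signals in $\Theta(\lambda,\mu)$, with independent Gaussian noise of variances in $[1/2,1]$, that is $\beta$-hard for $\mathcal A$ with
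$$\beta=c\min\Big\{\frac{\lambda^*}{\lambda},\ \frac{\max(1,\sqrt p/\lambda)}{\rho},\ \sqrt\lambda\Big\}.$$
The loading is aligned at every member of the family.

If $\lambda\le\lambda^*$, this bound is at least $c\min\{(\lambda^*/\lambda)^{1/2},\sqrt\lambda\}$. It diverges whenever $\lambda\to\infty$ and $\lambda=o(\lambda^*)$, so the threshold in Corollary 3.1 is sharp.

**Remark 1 (Matrices and tensors).** For $r=1$, the signal in Theorem 4.1 lies in one slice. That slice is a matrix whose largest leverage score is about $1/2$. Thus the obstruction persists for matrices at leverage about $1/2$, whereas for tensors it disappears under any fixed bound below one.

**Remark 2 (Independent pilots).** If the variances of Gaussian noise are known, we can draw an independent copy $\mathcal W$ of the noise. Then $\mathcal Y+\mathcal W$ and $\mathcal Y-\mathcal W$ are independent, a standard splitting device (Rasines and Young, 2023). Compute $F_j$ from the first and apply Estimator I to the second. The proof of Theorem 3.1(1), with (N2) below in place of (5), gives $\beta=1$ for $\lambda\gtrsim\sqrt p$ and any coherence. The loss above the estimation threshold is therefore caused by not knowing the variances.

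## 5 Discussion

With unknown variances, what determines the threshold is the distance of the leverage scores from one. The usual requirement that they be small can be dropped, but some restriction is necessary below SNR $p$.

Several questions remain. Our procedures are not polynomial-time, and we obtain the order of the optimal length without its constant or a limit law. The upper bounds are for fixed ranks. We prove sharpness for intermediate $\mu$ at rank $(3,2,2)$, and smaller ranks may have a lower threshold there. Finally, we do not determine the optimal length for loadings that are not aligned.

# Supplementary Material

## A Preliminary Bounds

In Sections A and B, implicit constants depend on $r$ and $\alpha$ but not on $C_0$, which is chosen last. Put $\theta=\sqrt p/\lambda\le1/C_0$. A bound holds *with high probability* if its failure probability can be made smaller than any fixed constant by enlarging the implicit constants. A matrix is *regular* if all its singular values lie between two positive constants. The symbol $O(a)$ denotes a quantity of norm $\lesssim a$.

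Assumption 1 has three standard consequences.

**(N1)** With high probability, $|\mathcal Z(x,y,z)|\lesssim\sqrt p$ for all unit vectors $x,y,z$. This follows from a union bound over $1/6$-nets of the three spheres. Hence $\|Z_jN_{-j}\|\lesssim\sqrt p\,\|N_{j+1}\|\|N_{j+2}\|$ for all matrices with boundedly many columns.

**(N2)** Suppose a random tensor $\mathcal G$ is supported on a fixed set of entries and is independent of the noise on that set. Conditioning on $\mathcal G$ shows that $|\langle\mathcal Z,\mathcal G\rangle|/\|\mathcal G\|_F$ has a bounded third moment.

**(N3)** Suppose $\phi,\psi$ have disjoint supports and are jointly independent of $\Pi_PZ_j$, where $P$ is fixed. Then $\langle\Pi_PZ_j\phi,\Pi_PZ_j\psi\rangle$ has conditional second moment at most $p\|\phi\|^2\|\psi\|^2$.

**Lemma A.1.** Let $S$ be a box with $\sigma_{r_j}(\Pi_{S_j}U_j)\gtrsim1$ for all $j$, and let $F_j^S$ be the factors of its fit. On the event (N1),
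$$\|(I-F_j^SF_j^{S\top})\Pi_{S_j}U_j\|\lesssim\theta,$$
and $F_j^{S\top}U_j$ is regular.

*Proof.* Let $\mathcal D$ be the fit minus $\mathcal T_S$. Least squares gives $\|\mathcal D\|_F^2\le2\langle\mathcal Z,\mathcal D\rangle$. The tensor $\mathcal D$ is a sum of at most $8r^3$ orthogonal rank-one tensors, so (N1) yields $\|\mathcal D\|_F\lesssim\sqrt p$.

The projection $I-F_j^SF_j^{S\top}$ annihilates the mode-$j$ unfolding of the fit. The unfolding of $\mathcal T_S$ equals $\Pi_{S_j}U_j$ times a matrix whose $r_j$-th singular value is $\gtrsim\lambda$. This proves the first claim, and the second follows for large $C_0$. ∎

**Lemma A.2.** Let $\Gamma$ have full row rank and smallest singular value at least $\ell$. Suppose $B=L\Gamma+\Xi$ and $M=\Gamma+\Delta$, with $\|\Delta\|\le\ell/2$. Then
$$BM^+-L=(\Xi-L\Delta)M^+,\qquad \|M^+\|\le2/\ell,\qquad \|M^+\Gamma\|\le2,\qquad\|\Gamma M^+\|\le2 .$$

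*Proof.* The matrix $M$ has full row rank and smallest singular value at least $\ell/2$, so $MM^+=I$. Substitute $\Gamma=M-\Delta$ in each expression. ∎

The next lemma reduces inference for all loadings to bounds in one fixed direction at a time.

**Lemma A.3.** Let $1\le\beta\le c\lambda$ for a small constant $c$. On an event $\mathcal E$ of high probability, suppose that the random $p_j\times r_j$ matrices $V_j$ satisfy $\|V_j\|\lesssim1$ and that $V_j^\top U_j$ is regular. Put
$$\mathcal C=\mathcal T(V_1,V_2,V_3),\quad L_j=U_j(V_j^\top U_j)^{-1},\quad E_j=\widehat L_j-L_j,\quad \zeta_j(b)=\|b^\top E_jC_j\| .$$
Assume that
$$\|\widehat{\mathcal C}-\mathcal C\|_F\lesssim\beta\ \text{ on }\mathcal E,\qquad \mathbb E[\zeta_j(b)^3\mathbf 1_{\mathcal E}]\lesssim\beta^3\|b\|^3\ \text{ for each fixed }b. \tag{3}$$
Then, with high probability,
$$|\langle\widehat{\mathcal T}-\mathcal T,\mathcal A\rangle|\lesssim\beta\{s_{\mathcal A}+t_{\mathcal A}(\beta)\},\qquad \widehat s\asymp s_{\mathcal A}+t_{\mathcal A}(\beta).$$

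*Proof.* All expectations are restricted to $\mathcal E$. We have $\mathcal T=[\![\mathcal C;L_1,L_2,L_3]\!]$ and $\sigma_{r_j}(C_j)\gtrsim\lambda$. Consequently,
$$\|b^\top E_j\|\lesssim\zeta_j(b)/\lambda,\qquad \|b^\top E_j\widehat C_j\|\lesssim\zeta_j(b).$$

*Step 1: Contractions of the loading.* Expand the third mode of $\mathcal A$ in an orthonormal basis of its column space, and take the singular value decomposition of each slice. This gives a deterministic decomposition
$$\mathcal A=\sum_kw_k\,a_k\circ b_k\circ c_k$$
into at most $R^2$ orthonormal terms. Hence $\sum_k|w_k|\le R\|\mathcal A\|_F$. The tensor $\mathcal A\times_3U_3U_3^\top$ has a decomposition of the same kind with $\sum_k|w_k|\lesssim\sqrt R\|U_3^\top A_3\|_F$.

Write $h=\beta/\lambda$. The following bounds hold for every ordering of the modes:
$$\begin{aligned}
\mathbb E\|\mathcal A(E_1,I,I)\|_F&\lesssim h\|\mathcal A\|_F, &\mathbb E\|\mathcal A(E_1,I,U_3)\|_F&\lesssim h\|U_3^\top A_3\|_F,\\
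\mathbb E\|\mathcal A(E_1,E_2,I)\|_F&\lesssim h^2R\|\mathcal A\|_F, &\mathbb E\|\mathcal A(E_1,E_2,U_3)\|_F&\lesssim h^2\sqrt R\|U_3^\top A_3\|_F,\\
\mathbb E\|\mathcal A(E_1,E_2,E_3)\|_F&\lesssim h^3R\|\mathcal A\|_F .
\end{aligned}\tag{4}$$
The first line follows by summing second moments over the deterministic mode-1 fibers. The others follow from the decompositions and Hölder's inequality.

*Step 2: Estimation error.* Substitute $\widehat L_j=L_j+E_j$ in $\widehat{\mathcal T}$ and group the terms by the number of factors $E_j$.

The term with no such factor, minus $\mathcal T$, contributes at most a constant times $\beta\|\mathcal A(U_1,U_2,U_3)\|_F$.

For a term with one factor, say $E_1$, split $\widehat{\mathcal C}$ into $\mathcal C$ and $\widehat{\mathcal C}-\mathcal C$. The first part is $\langle A_1,E_1C_1L_{-1}^\top\rangle$. The rows of $C_1L_{-1}^\top=V_1^\top T_1$ lie in the span of $W_1$. This part is therefore $\lesssim\sum_w\zeta_1(A_1w)$, where $w$ ranges over the columns of $W_1$. By (1) and (3), its expectation is $\lesssim\beta s_{\mathcal A}$. By (4), the second part has expectation $\lesssim\beta t_{\mathcal A}(\beta)$.

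For the remaining terms, use
$$\big|\langle a\circ b\circ c,[\![\widehat{\mathcal C};E_1,E_2,N]\!]\rangle\big|\lesssim\lambda^{-1}\zeta_1(a)\zeta_2(b)\|c^\top N\|,$$
with $N=L_3$ or $N=E_3$. The decompositions in Step 1 bound their expectations by a constant times $\beta t_{\mathcal A}(\beta)$. Markov's inequality proves the first assertion.

*Step 3: Estimated length.* Write (2) as $\widehat s=\widehat s_1+\widehat s_2+s_3$, where $\widehat s_1$ consists of its first two terms. Let $s_1,s_2$ be the corresponding quantities computed from $\mathcal C$ and $L_j$.

The regular matrix $L_{-j}$ maps the row space of $C_j$ onto that of $T_j$. Thus $s_1\asymp s_{\mathcal A}$ by (1), and $s_2+s_3\asymp t_{\mathcal A}(\beta)$.

The projections onto the row spaces of $\widehat C_j$ and $C_j$ differ by $O(h)$. Together with (4) and Markov's inequality, this gives, with high probability,
$$|\widehat s_2-s_2|\lesssim s_3,\qquad |\widehat s_1-s_1|\lesssim s_2+s_3 .$$
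These inequalities imply $\widehat s\lesssim s_1+s_2+s_3$. Conversely, they give successively $s_3\le\widehat s$, $s_2\lesssim\widehat s$ and $s_1\lesssim\widehat s$. ∎

## B Proof of Theorem 3.1

### B.1 Estimator I

Take $V_j=F_j$. By Lemma A.1, $F_j=U_jU_j^\top F_j+O(\theta)$. Since $\sqrt p\,\theta=p/\lambda$, (N1) gives
$$\begin{aligned}
\|b^\top Z_jF_{-j}\|&\lesssim\|b^\top Z_jU_{-j}\|+\|b\|\,p/\lambda,\\
\|\widehat{\mathcal C}-\mathcal C\|_F&\lesssim\|\mathcal Z(U_1,U_2,U_3)\|_F+p/\lambda .
\end{aligned}\tag{5}$$
By (N2), the first terms on the right have third moments $O(\|b\|^3)$ and $O(1)$.

Also, $Y_jF_{-j}=L_jC_j+Z_jF_{-j}$. Apply Lemma A.2 with $\Gamma=C_j$ and $M=\widehat C_j$. It yields (3) with $\beta=1+p/\lambda$, which is at most $c\lambda$ for large $C_0$. Lemma A.3 completes this case.

### B.2 Estimator II

Put $\rho^2=1-\mu^2$. The hypotheses give $\theta\le\rho^2/C_0$ and $\lambda\le p$.

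#### Step 1: Properties of the partition

Fix a mode and suppress its index. Let $u_i^\top$ be the rows of $U$, and write $G_I=\sum_{i\in I}u_iu_i^\top$. Put $N=\{i:\|u_i\|<3\gamma\}$, and let $N_t$ be the subset of $N$ with label $t$. Then
$$\mathbb E\operatorname{tr}(G_N^+G_{N_1\cup N_2})\le2\epsilon r,\qquad \mathbb E\|G_{N_t}-\epsilon G_N\|_F^2\le9\epsilon\gamma^2r\quad(t=1,2).$$
By Markov's inequality, outside an event of probability $3(4\epsilon r+72\gamma^2r/\epsilon)\le\alpha/4$, all three modes satisfy
$$G_{N_0}\succeq G_N/2,\qquad G_{N_t}\succeq\epsilon G_N-\epsilon I/2\quad(t=1,2).$$
Condition on such labels.

On (N1), Lemma A.1 and a large $C_0$ imply
$$N^c\subseteq H\subseteq\{i:\|u_i\|\ge\gamma\}.$$
The set on the right is deterministic and has at most $r/\gamma^2$ elements. Hence there are only boundedly many possible triples $(H_1,H_2,H_3)$. It suffices to prove the result with high probability for each *fixed* such triple and then take a union bound.

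For any such $H$,
$$G_{H\cup Q^t}\succeq\frac\epsilon2I,\qquad G_{H\cup P}\succeq\frac12I,\qquad G_{(H\cup P)\setminus\{i\}}\succeq\frac{\rho^2}4I\quad(i\in H). \tag{6}$$
For the last inequality, if $i\notin N$ the matrix dominates $(I-u_iu_i^\top)/2$. If $i\in N$, it dominates $(1/2-9\gamma^2)I$.

#### Step 2: Properties of the pilots

By (6) and Lemma A.1, $F_j^{t\top}U_j$ is regular. Let $O_j^t$ be its inverse. Apply Lemma A.2 with $\Gamma=F_j^{t\top}T_jF^t_{-j}$ and $L=U_jO_j^t$. Both errors are $O(\sqrt p)$ by (N1). We obtain
$$\|\Omega_j^t\|\lesssim1/\lambda,\qquad \|T_j\Omega_j^t\|\lesssim1,\qquad V_j^t=\Pi_{H_j\cup P_j}U_jO_j^t+O(\theta). \tag{7}$$
In particular, $\|V_j^t\|\lesssim1$ and $U_j^\top V_j^t$ is regular.

The construction also has two independence properties.

- **(I1)** The matrices $\Omega_j^t$, $V_{j+1}^t$ and $V_{j+2}^t$ depend only on entries whose $j$-th index lies in $H_j\cup Q_j^t$.
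- **(I2)** Every pilot depends only on entries having at most one index in the corresponding sets $P_1,P_2,P_3$.

#### Step 3: Error of the corrected estimates

Consider the entries of $\mathcal Z(\Psi_1,\Psi_2,\Psi_3)$, of which there are boundedly many. Those indexed by three heavy coordinates are single noise entries. Those involving at least two pilot columns are $O(1)$ with high probability, by (I2), (N2) and (7).

Each remaining entry has the form
$$\begin{aligned}
\langle\Pi_{P_j}Y_j\omega,\Pi_{P_j}Z_je_f\rangle={}&\omega_fD_{j,f}+\langle\Pi_{P_j}T_j\omega,\Pi_{P_j}Z_je_f\rangle\\
&+\langle\Pi_{P_j}Z_j(\omega-\omega_fe_f),\Pi_{P_j}Z_je_f\rangle .
\end{aligned}$$
By (I1), (N2), (N3) and (7), the last two terms are $O(1)$ and $O(\sqrt p/\lambda)$ with high probability.

The linear combinations used to form corrected estimates have bounded coefficients. Thus, on one event of high probability and for every $D'$, all $D'$-corrected estimates have error
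$$\lesssim\beta':=1+\|D'-D\|_\infty/\lambda . \tag{8}$$

#### Step 4: Contraction of the update

By (N1), $\|D\|_\infty\le C_1p$ for a constant $C_1\ge2$. Suppose $\|D'-D\|_\infty\le C_1p$. Then
$$\beta'\lesssim p/\lambda\le\lambda\rho^4/C_0^2. \tag{9}$$

We first bound $y_{l,i}$. Write $\overline U=\Pi_{(H_l\cup P_l)\setminus\{i\}}U_l$, $\overline G=\overline U^\top\overline U$ and $O=O_l^1$. By (6) and (7),
$$\overline V=\overline UO+O(\theta),\qquad U_l^\top\overline V=\overline GO+O(\theta),\qquad\overline G\succeq\rho^2I/4 .$$
Therefore $a_*=(U_l^\top\overline V)^{-1}U_l^\top e_i$ is well defined and has norm $\lesssim\rho^{-2}$. It satisfies $e_i^\top T_l=a_*^\top\overline V^\top T_l$.

Moreover, $\|\overline GOa_*\|\lesssim1+\theta\rho^{-2}\lesssim1$. This implies $\|\overline UOa_*\|\lesssim\rho^{-1}$, and hence $\|\overline Va_*\|\lesssim\rho^{-1}$.

Apply Lemma A.2 with $L=a_*^\top$, $\Gamma=\overline V^\top T_lV^1_{-l}$ and $\ell\asymp\lambda\rho^2$. Its hypothesis holds by (8) and (9). For $a=(BM^+)^\top$, we get
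$$\|a-a_*\|\lesssim\frac{\beta'}{\lambda\rho^4}\lesssim1,\qquad\|(a-a_*)^\top\Gamma\|\lesssim\frac{\beta'}{\rho^2}.$$
Now $y_{l,i}^\top T_lV^1_{-l}=(a_*-a)^\top\Gamma$, and $U_{-l}^\top V^1_{-l}$ is regular. It follows that
$$\|y_{l,i}\|\lesssim\rho^{-1},\qquad \|y_{l,i}^\top T_l\|\lesssim\beta'\rho^{-2}. \tag{10}$$

Next fix a heavy fiber $f=(i,i')$ of mode $j$, and put
$$\phi=e_{i'}\otimes y_{j+1,i},\qquad \psi=y_{j+2,i'}\otimes e_i .$$
The vectors $\phi-e_f$ and $\psi-e_f$ belong to two subspaces of dimension at most $r$, determined by $V^1_{j+1}$ and $V^1_{j+2}$. These subspaces do not depend on $D'$, and by (I1) they are independent of $\Pi_{P_j}Z_j$. The two subspaces and the line through $e_f$ have pairwise disjoint supports.

Apply (N2) and (N3) to orthonormal bases of these three spaces. With high probability, simultaneously for all $D'$ under consideration,
$$\langle\Pi_{P_j}Z_j\phi,\Pi_{P_j}Z_j\psi\rangle=D_{j,f}+O(\sqrt p\,\rho^{-2}),$$
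$$\|U_j^\top\Pi_{P_j}Z_j\phi\|+\|U_j^\top\Pi_{P_j}Z_j\psi\|\lesssim\rho^{-1}.$$
The vectors $T_j\phi$ and $T_j\psi$ lie in the span of $U_j$ and have norm $\lesssim\beta'\rho^{-2}$ by (10). Expanding the inner product that defines $\Phi$ gives
$$\|\Phi(D')-D\|_\infty\lesssim\frac{\sqrt p}{\rho^2}+\frac{\beta'}{\rho^3}+\frac{\beta'^2}{\rho^4}\lesssim\frac{\lambda}{C_0}+\frac{\lambda+\|D'-D\|_\infty}{C_0^2},$$
where the last step uses $\beta'\ge1$ and (9). For large $C_0$, therefore,
$$\|\Phi(D')-D\|_\infty\le\lambda+\tfrac12\|D'-D\|_\infty .$$
Because $\lambda\le p$, the iterates stay in the region $\|D'-D\|_\infty\le C_1p$. Hence $\|\widehat D-D\|_\infty\le2\lambda+C_1$. By (8), all the final corrected estimates have error $O(1)$.

#### Step 5: Conclusion

We verify (3) with $V_j=V_j^1$ and $\beta=1$. The bound on $\widehat{\mathcal C}$ was just proved. For the second bound, it suffices to consider $b$ supported on one of $H_j$, $Q_j^1$ and $P_j\cup Q_j^2$.

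Let $t$ be the version used for that group of rows. Apply Lemma A.2 with $L=L_j$ and
$$\Gamma=V_j^{1\top}T_jV^t_{-j}=C_j\,(L_{-j}^\top V^t_{-j}).$$
The last factor is square and regular, so $\|(M_j^t)^+C_j\|\lesssim1$. Consequently $\zeta_j(b)\lesssim\|b^\top\Xi\|+\|b\|$, where $\Xi$ is the error in the rows $B$.

On $H_j$, this error is $O(1)$ by Step 4. On the other two groups, $b^\top\Xi=b^\top Z_jV^t_{-j}$. By (I1), $V^t_{-j}$ is independent of the noise in those rows. Now (N2) and (7) give the required third-moment bound, and Lemma A.3 completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Reduction to two mixtures

**Lemma C.1.** For each sign $\pm$, take a noise law and a prior on $\mathcal T$ under which $\langle\mathcal T,\mathcal A\rangle=\pm\vartheta$, where $\vartheta>0$. Suppose each prior gives probability at least $19/20$ to a set of signals on which $s_{\mathcal A}\le s$. If the marginal laws $\mathbb Q_\pm$ of $\mathcal Y$ satisfy $\mathrm{KL}(\mathbb Q_+,\mathbb Q_-)\le1/200$, then these signals, with their noise laws, form a $(\vartheta/s)$-hard family.

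*Proof.* Pinsker's inequality bounds the total variation distance by $1/20$. An interval with coverage $0.9$ on the family contains $\pm\vartheta$ with $\mathbb Q_\pm$-probability at least $0.85$. Under $\mathbb Q_+$, it therefore contains both points with probability at least $0.65$. Discarding the exceptional signals leaves probability at least $0.6$, which is attained or exceeded at some member.

For an estimator $\widehat\vartheta$, we have $\mathbb Q_+(\widehat\vartheta\le0)+\mathbb Q_-(\widehat\vartheta\ge0)\ge0.95$. After discarding the exceptional signals, one of the two probabilities is at least $0.425$. ∎

We also use the following fact (Vershynin, 2010, Corollary 5.35). The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

### C.2 Proof of Theorem 4.1

#### Step 1: Construction

Put $n=p-r$ and $\tau^2=4\lambda^2/n$. Let
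$$\beta_0=c_0\min\{\delta p\sqrt r/\lambda,\,1/m\},\qquad\eta=\frac{\beta_0}{\lambda\sqrt r},$$
where $c_0$ is small. Then $\eta\le c_0m$ and $2\tau^2\eta\le\delta$. For $a\le r$, define
$$q_a=\frac{e_{2a-1}+e_{2a}}{\sqrt2},\qquad d_a=\frac{e_{2a-1}-e_{2a}}{\sqrt2},\qquad c_a=\nu e_a+\sqrt{1-\nu^2}\,e_{r+a}.$$
Let $X=[x_1,\dots,x_r]$ have top block $\lambda mI_r$ and independent $N(0,\tau^2)$ entries in its other $n$ rows. Set
$$\mathcal T^\pm=\sum_ax_a\circ(q_a\pm\eta d_a)\circ e_a,\qquad \mathcal A=\sum_ae_a\circ d_a\circ c_a .$$
Then $\langle\mathcal T^\pm,\mathcal A\rangle=\pm\sqrt r\,m\nu\beta_0$.

All noise variances equal one, with the following exceptions. For $i>r$, the variance is $1-2\tau^2\eta$ at $(i,2a-1,a)$ under $+$, and at $(i,2a,a)$ under $-$.

#### Step 2: Indistinguishability

For $i>r$, the pairs $(\mathcal Y_{i,2a-1,a},\mathcal Y_{i,2a,a})$ are independent centered Gaussian vectors. Under either sign, both coordinates have variance $1+\tau^2(1-\eta)^2/2$, and their covariance is $\tau^2(1-\eta^2)/2$. The other entries of these rows are pure noise with unit variance.

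Only the first $r$ rows therefore distinguish the mixtures, through a mean shift. Thus
$$\mathrm{KL}(\mathbb Q_+,\mathbb Q_-)=2r(\lambda m\eta)^2\le2c_0^2 .$$

#### Step 3: Properties of the signals

With probability at least $19/20$, all singular values of $X$ lie in $[\lambda,4\lambda]$. On this event, the nonzero singular values of all three unfoldings lie in $[\lambda,5\lambda]$, and
$$\|U_1^\top e_a\|\le m,\qquad\|U_2^\top d_a\|\le\eta\le m,\qquad\|U_3^\top c_a\|=\nu. \tag{11}$$
Each of $(e_a)$, $(d_a)$ and $(c_a)$ is an orthonormal family. Hence $\|\mathcal A\|_F=\sqrt r$, $\|U_j^\top A_j\|_F\le\sqrt r\nu$ and $\|A_jU_{-j}\|_F\le\sqrt r\,m\nu$. The last bound gives $s_{\mathcal A}\le2\sqrt r\,m\nu$.

For the reverse inequality, $\mathcal D=\sum_ax_a\circ d_a\circ e_a$ is a tangent direction at $\mathcal T^\pm$. Therefore
$$s_{\mathcal A}\ge\frac{\langle\mathcal A,\mathcal D\rangle}{\|\mathcal D\|_F}\ge\frac{\sqrt r\,m\nu}4 .$$
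Lemma C.1 now shows that the family is $(\beta_0/2)$-hard. ∎

### C.3 Proof of Corollary 4.1

For part 1, take $r=1$ and $m=\nu=\lambda^{-1/2}$. The incoherence condition of Xu et al. requires
$$\frac{\|U_j^\top A_jW_j\|_F}{\|(I-U_jU_j^\top)A_jW_j\|_F}\le c_2p^{-1/4}\qquad(j=1,2,3).$$
By (11), these ratios are $O(\lambda^{-1/2})=o(p^{-1/4})$. Their alignment condition requires $s_{\mathcal A}$ to exceed a constant multiple of
$$\max_j\big\{p^{-1/2}\|A_jU_{-j}\|_F,\ p^{-3/4}\|U_j^\top A_j\|_F,\ p^{-3/2}\|\mathcal A\|_F\big\}.$$
Each term is $o(1/\lambda)$, while $s_{\mathcal A}\asymp1/\lambda$. Finally, $\beta\to\infty$.

For part 2, their condition is
$$s_{\mathcal A}\ge C_2\max_j\{rp^{-1/2}\|U_j^\top A_j\|_F,\ rp^{-1}\|\mathcal A\|_F\}.$$
It holds with $\nu=1$ and $m=\max\{\lambda^{-1/2},4C_2r/\sqrt p\}$. Since $m\to0$, again $\beta\to\infty$.

For part 3, take $\nu=1$ and $m=\lambda^{-1/2}$. Then $p/\lambda\le1/m$, so the hardness factor has order $p/\lambda$. Also $t_{\mathcal A}(1+p/\lambda)\lesssim m\asymp s_{\mathcal A}$. ∎

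### C.4 Proof of Theorem 4.2

#### Step 1: Construction

Let $\beta_0$ be a small constant $c_0$ times the minimum in the theorem. Put
$$n=p-1,\quad \tau^2=\frac{4\lambda^2}n,\quad m=\lambda^{-1/2},\quad \eta=\frac{\beta_0}\lambda,\quad \varepsilon=\tau^2\eta .$$
Then $\eta\le c_0m$ and $\varepsilon\le8c_0$. Define
$$q=\frac{e_1+e_2}{\sqrt2},\qquad d=\frac{e_1-e_2}{\sqrt2},\qquad \tilde q=q+2\rho e_3 .$$

Let $X=[x_1,x_2,x_3]$ have first row $(0,0,\lambda m)$. Under the sign $\pm$, its other rows are independent centered Gaussian vectors with covariance $\tau^2\{I_3\pm\eta(e_1e_2^\top+e_2e_1^\top)\}$. Set
$$\mathcal T^\pm=x_1\circ d\circ\tilde q+x_2\circ\tilde q\circ d+x_3\circ(d\circ d\pm\eta\,\tilde q\circ\tilde q).$$
The loading is $\mathcal A=e_1\circ q\circ q$, so $\langle\mathcal T^\pm,\mathcal A\rangle=\pm m\beta_0$.

The matrix $J=qd^\top+dq^\top$ equals $\operatorname{diag}(1,-1,0,\dots,0)$. Give the first mode-1 slice of the noise covariance $I$. Give each other slice the diagonal covariance
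$$(1-\varepsilon)I\mp\varepsilon\,J\otimes J .$$
All variances lie in $[1/2,1]$ for small $c_0$.

#### Step 2: Indistinguishability

Put $J'=e_3d^\top+de_3^\top$, so that $\tilde qd^\top+d\tilde q^\top=J+2\rho J'$. Under the two mixtures, the vectorized slices $i>1$ are i.i.d. $N(0,\Sigma\pm\varepsilon\Delta)$, where
$$\Sigma=(1-\varepsilon)I+\tau^2\sum_ggg^\top,\qquad g\in\{d\otimes d,\ d\otimes\tilde q,\ \tilde q\otimes d,\ \eta\,\tilde q\otimes\tilde q\},$$
and
$$\begin{aligned}
\Delta&=(J+2\rho J')\otimes(J+2\rho J')-J\otimes J\\
&=2\rho\,(J'\otimes J+J\otimes J')+4\rho^2J'\otimes J' .
\end{aligned}$$
The change in noise variances has cancelled the term that does not involve $\rho$.

For the first three vectors $g$ above, $\|\Sigma^{-1/2}g\|\lesssim1/\max(1,\tau)$. Replacing $\tilde q$ by $q$ adds at most $O(\rho)$ to this bound.

Expand $J'\otimes J$ and $J\otimes J'$ into four rank-one terms each. In every term, one of the two vectors is $d\otimes d$, $d\otimes q$ or $q\otimes d$, and the other is a unit vector. Thus $E=\varepsilon\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ satisfies
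$$\|E\|_F\lesssim\varepsilon\Big\{\frac{\rho}{\max(1,\tau)}+\rho^2\Big\}.$$
In particular, $\|E\|\le1/2$ for small $c_0$.

The sum of the two Kullback–Leibler divergences between $N(0,I+E)$ and $N(0,I-E)$ is $\sum_k2\kappa_k^2/(1-\kappa_k^2)\le3\|E\|_F^2$, where the $\kappa_k$ are the eigenvalues of $E$. The mean shift in the first slice contributes at most $8m^2\beta_0^2$. Therefore
$$\mathrm{KL}(\mathbb Q_+,\mathbb Q_-)\lesssim\beta_0^2\Big\{\rho^2\min\Big(1,\frac{\lambda^2}p\Big)+\frac{\lambda^2\rho^4}p+\frac1\lambda\Big\}\lesssim c_0^2 .$$

#### Step 3: Properties of the signals

For large $p$, with probability at least $19/20$, the singular values of $X$ lie in $[\lambda,4\lambda]$ and all its rows have norm at most $\lambda/2$. Work on this event.

The three matrices that multiply $x_1,x_2,x_3$ in $\mathcal T^\pm$ are orthogonal and have norm at least one. Hence $\sigma_3(T_1)\ge\lambda$. Contracting mode 3 with $d$ gives $x_3d^\top+x_2\tilde q^\top$, so $\sigma_2(T_2)\ge\lambda$. The same argument applies to $T_3$. The Tucker rank is thus $(3,2,2)$.

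The leverage scores in mode 1 are at most $1/4$. In modes 2 and 3 the column space is spanned by $d$ and $\tilde q$, and the largest leverage score is
$$\frac12+\frac1{2(1+4\rho^2)}\le1-\rho^2 .$$
Hence $\mathcal T^\pm\in\Theta(\lambda,\mu)$.

Finally, we have
$$m/4\le\|U_1^\top e_1\|\le m,\qquad \|U_2^\top q\|=\|U_3^\top q\|\ge1/\sqrt2,\qquad \|A_1W_1\|_F\le\eta\le m.$$
The norms $\|A_2W_2\|_F$ and $\|A_3W_3\|_F$ are at most $\|U_1^\top e_1\|$. By (1), $s_{\mathcal A}\asymp m$. Also $t_{\mathcal A}(1)\lesssim1/\lambda\le m$, so the loading is aligned. Lemma C.1 completes the proof. ∎
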